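# Centered Kernel Alignment: A Cube-Root Law for the Least Possible Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. (2026) showed that centered kernel alignment (CKA) has no unbiased estimator when neurons and stimuli are sampled. We determine how small the bias can be made. Let $n$ be the smallest of the stimulus count and the two neuron counts, and let $d$ bound the effective dimension of the representations. The least worst-case bias is $\exp(-\Theta(\min\{n^{3/2}/d^{1/2},\,n/d^{1/4}\}))$, up to a constant factor. Nearly unbiased estimation therefore becomes possible at $n\asymp d^{1/3}$. Below this threshold, a population of almost perfectly aligned systems can generate exactly the same data as a population of almost orthogonal ones, so no number of subjects separates them. Between $d^{1/3}$ and $d^{1/2}$, small bias is attainable but forces a variance exponential in $d/n^2$. Our upper bound is constructive, assumes nothing about spectral decay, and tolerates trial-to-trial noise.

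## 1 Introduction

CKA (Kornblith et al., 2019) is a standard score for comparing neural representations, and its finite-sample bias is a practical concern (Murphy et al., 2024). The correction of Song et al. (2012) accounts for sampled stimuli. Chun et al. (2025a) found that the resulting score is still too small unless the neuron count exceeds the participation ratio of the representation. They corrected the denominator for sampled neurons, leaving only the bias that comes from normalization.

Xiong et al. (2026) drew a sharp line at this last step. The squared Centered Kernel Distance (CKD), which is unnormalized, has an unbiased estimator with dimension-free variance. CKA has no unbiased estimator, because on a mixture family every estimator has a polynomial mean and CKA is not a polynomial. That argument does not bound the bias from below. It leaves open whether a few dozen neurons could always make the bias negligible.

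Here we quantify the obstruction at every sample size.

- We find the least worst-case bias over **all** estimators, up to absolute constants in the exponent and prefactor. Bias $\delta\le1/4$ requires, and is attained with,
$$n\asymp d^{1/3}\log^{2/3}(1/\delta)+d^{1/4}\log(1/\delta).$$
- When $n\ll d^{1/3}$, no estimator is appreciably less biased than the constant $1/2$. The average CKA across subjects is then not identifiable.
- When $n\ll d^{1/2}$, any bias bounded away from $1/2$ costs a variance of $\exp(\Omega(d/n^2))$.
- The optimal bias remains attainable with one trial per stimulus under independent noise, and with two under correlated noise.

## 2 Problem Setup and Background

### 2.1 Sampling model

We use the model of Xiong et al. (2026). An *instance* consists of two distributions $\mathcal F,\mathcal G$ over tuning curves and an input distribution $P$. We independently draw
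$$f_1,\dots,f_{N_X}\sim\mathcal F,\qquad g_1,\dots,g_{N_Y}\sim\mathcal G,\qquad u_1,\dots,u_M\sim P.$$
An estimator $T$ is any integrable function of the response matrices $X_{ia}=f_a(u_i)$ and $Y_{ia}=g_a(u_i)$. It may take values outside $[0,1]$. We write $n=\min(M,N_X,N_Y)$, and $c,C$ denote positive absolute constants that may change between lines.

### 2.2 CKA and its least possible bias

Let $K$ and $H$ be the operators on $L^2(P)$ defined by the centered kernels of the two systems. Thus $K=\mathbb E_f[(f-\bar f)\otimes(f-\bar f)]$, where $\bar f=\mathbb E_u f(u)$, and
$$\mathrm{CKA}=\frac{\operatorname{Tr}[KH]}{\|K\|_{\rm HS}\|H\|_{\rm HS}}\in[0,1].$$
For $d\ge4$, let $\mathcal C_d$ be the class of instances with responses in $[-1,1]$ and
$$\|K\|_{\rm HS}^2\ge1/d,\qquad \|H\|_{\rm HS}^2\ge 1/d.$$
When $\operatorname{Tr}K=1$, the first condition says that the participation ratio $(\operatorname{Tr}K)^2/\operatorname{Tr}[K^2]$ is at most $d$. The ranks and the input space are unrestricted. We study
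$$B=\inf_T\ \sup_{\mathcal C_d}\ \big|\mathbb E[T]-\mathrm{CKA}\big|.$$
The constant estimator shows that $B\le1/2$.

### 2.3 Polynomial approximation and collision problems

The link between bias, polynomial approximation and moment matching is classical (Paninski, 2003; Wu & Yang, 2016). Pospisil et al. (2023) used polynomial approximation to reduce the bias of shape distances. Unbiased estimators of $\operatorname{Tr}[K^j]$ are due to Kong & Valiant (2017) and, with both axes sampled, to Chun et al. (2025c).

The closest mathematical precedents come from quantum query complexity, where the collision problem has a cube-root law (Aaronson & Shi, 2004). Our lower bounds adapt the argument of Zhandry (2012), which uses polynomials in the reciprocal of a range size. Sherstov & Thaler (2019) proved that permutation testing on $d$ symbols has $\delta$-approximate degree $\Theta(d^{1/3}\log^{2/3}(1/\delta))$, which is the shape of our first term. Our upper bound is modeled on the quantum walk of Ambainis (2007), which also underlies quantum estimators of collision entropy (Li & Wu, 2019). It uses damping polynomials in the manner of Sherstov (2020).

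These results do not determine $B$. Permutation testing is a two-valued promise problem, whereas we must approximate $1/\|K\|_{\rm HS}$ with exponentially small relative error over arbitrary spectra. This stronger requirement also produces the second term, $d^{1/4}\log(1/\delta)$.

## 3 Limits of debiasing CKA

### 3.1 The least bias has a threshold at the cube root of the dimension

**Theorem 3.1** (Least Bias, Appendices B and C). *For all $M,N_X,N_Y\ge1$ and $d\ge4$,*
$$\frac1{24}e^{-23\rho}\ \le\ B\ \le\ Ce^{-c\rho},\qquad \rho=\min\Big\{\frac{n^{3/2}}{d^{1/2}},\ \frac{n}{d^{1/4}}\Big\}.\tag{1}$$
*Moreover, $B\ge\frac12-18\,n/d^{1/3}$.*

| Sample size | Least worst-case bias |
|---|---|
| $n\ll d^{1/3}$ | $\frac12-o(1)$ |
| $d^{1/3}\ll n\le d^{1/2}$ | $\exp(-\Theta(n^{3/2}/d^{1/2}))$ |
| $n\ge d^{1/2}$ | $\exp(-\Theta(n/d^{1/4}))$ |

Only the smallest sample size matters. Extra stimuli cannot compensate for missing neurons, nor extra neurons for missing stimuli.

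**Where the cube root comes from.** Approximating $1/\|K\|_{\rm HS}$ by a polynomial in $\operatorname{Tr}[K^2]$ alone takes degree of order $\sqrt d$. We do better by using higher moments, although CKA does not depend on them. For a scale $R$, we build a measure whose moments are nearly polynomials in the traces $\operatorname{Tr}[K^j]$. It is concentrated on $[0,10R]$, and its lowest atom is near $R^2\operatorname{Tr}[K^2]$ when that quantity is small. A polynomial of degree $R$ resolves a distance of order $1/R$ at the end of this interval. It therefore resolves $\operatorname{Tr}[K^2]$ at scale $R^{-3}$.

### 3.2 Aligned and orthogonal populations can generate identical data

A *population* is a finitely supported distribution on $\mathcal C_d$. To record a *subject*, we draw an instance from the population and then sample $(X,Y)$ from that instance. Populations $\Pi_0,\Pi_1$ are *$\varepsilon$-separated* if
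$$\Pi_0(\mathrm{CKA}\le\varepsilon)\ge1-\varepsilon\qquad\text{and}\qquad\Pi_1(\mathrm{CKA}\ge1-\varepsilon)\ge1-\varepsilon.$$
Their average CKA values then differ by at least $1-4\varepsilon$.

**Theorem 3.2** (Indistinguishable Populations, Appendix B). *Let $0<\varepsilon<1$.*

*(a) If $n\le\varepsilon d^{1/3}/9$, there are $\varepsilon$-separated populations under which $(X,Y)$ has exactly the same law.*

*(b) If $m=\lfloor\varepsilon^3d/(17000\,n^2)\rfloor\ge1$, there are $\varepsilon$-separated populations such that every statistic $T$ satisfies*
$$\big|\mathbb E_{\Pi_1}T-\mathbb E_{\Pi_0}T\big|\le2e^{-m}\sup_{\mathcal C_d}\big(\mathbb E[T^2]\big)^{1/2}.$$

**The price in variance.** Suppose that $T$ has worst-case bias $b<1/2$, and take $\varepsilon=(1-2b)/5$. The left side in (b) is at least $\varepsilon$, so
$$\sup_{\mathcal C_d}\mathbb E[T^2]\ \ge\ \tfrac14\varepsilon^2e^{2m}\ \ge\ c_b\exp(c_b\,d/n^2),$$
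where $c_b>0$ depends only on $b$. This also holds when $m=0$, as an instance with $\mathrm{CKA}=1$ shows. Since $|\mathbb ET|\le3/2$, the worst-case variance is smaller by at most $9/4$. This is a quantitative form, for CKA, of a phenomenon described by Doss & Sethuraman (1989).

### 3.3 Trial-to-trial noise does not change the law

Now add integrable noise that has mean zero given the sampled neurons and inputs. Independence below is also conditional on these variables, and the supremum defining $B$ includes the noise law.

**Proposition 3.1** (Appendix D). *Theorem 3.1 holds with one trial per stimulus if the noise is independent across responses. It holds with two trials per stimulus if the noise is independent across presentations and arbitrarily correlated within each presentation.*

## 4 Applications

### 4.1 Studies with many subjects

Suppose a study records $S$ independent subjects. It must estimate their population's average CKA to within $1/4$, with probability $2/3$, for every population. Take $\varepsilon=1/10$ in Theorem 3.2. Applying (b) to statistics with $|T|\le1$ shows that the two laws of the whole study are within total variation $Se^{-m}$. Together with (a), this shows that **any** analysis requires
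$$n\ \ge\ c\max\Big\{d^{1/3},\ \sqrt{d/\log(3S)}\Big\}.$$
More subjects thus substitute only logarithmically for larger recordings, and below the cube root they do not substitute at all. In contrast, averaging the estimator of Xiong et al. (2026) over subjects recovers the average $\mathrm{CKD}^2$ from four stimuli and two neurons per system.

### 4.2 Normalized distances and dimensionality

Xiong et al. (2026) ask how normalization can be brought into the analysis of CKD. Scaling both kernels to unit Hilbert–Schmidt norm turns $\mathrm{CKD}^2$ into $2-2\,\mathrm{CKA}$. Theorem 3.1 therefore gives the cost of this normalization in bias. The same law governs the participation ratio, whose bias was studied by Chun et al. (2025b).

**Proposition 4.1** (Appendix D). *With $n=\min(M,N_X)$, the least worst-case relative bias for estimating $(\operatorname{Tr}K)^2/\operatorname{Tr}[K^2]$ from $X$ over $\mathcal C_d$ also satisfies (1).*

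## 5 Discussion

The nonexistence of an unbiased CKA estimator has little force when $n\gg d^{1/2}$, since the bias can then be made exponentially small. When $n\ll d^{1/3}$, it is as severe as it could be. Between these scales, the obstacle moves from bias to variance.

**Limitations.** Our bounds are worst-case, and their constants are not optimized. Estimators see only the response matrices, so side information about tuning curves or stimuli could help. Our estimator shows what is attainable and is not a practical recommendation. We do not prove a matching upper bound for the variance in Section 3.2.

## A Appendix Table of Contents

Appendix B proves the lower bounds and Theorem 3.2. Appendix C constructs the estimator. Appendix D proves the two propositions.

Throughout, $\tau=d^{-1/2}\le1/2$. We use Bernstein's classical growth inequality: if a polynomial $G$ has degree at most $m$, then for every complex $z$,
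$$|G(z)|\le\max_{[0,a]}|G|\cdot\exp\Big(m\operatorname{arccosh}\frac{|z|+|z-a|}{a}\Big).\tag{2}$$
We combine it with $\operatorname{arccosh}(1+t)\le\sqrt{2t}$ and $e^{\operatorname{arccosh}t}\le2t$.

## B Lower bounds

### B.1 The hard instances

Let $\pi=(\pi_0,\dots,\pi_r)$ be a probability vector with $\pi_0=\tau$. Let $\xi=(\xi_0,\dots,\xi_r)$ denote independent uniform signs.

- If $n=N_X$, an input is a draw of $\xi$. An $\mathcal F$-neuron draws a label $l\sim\pi$ and responds with $\xi_l$. Every $\mathcal G$-neuron responds with $\xi_0$. If $n=N_Y$, exchange the systems.
- If $n=M$, an input is a label $l\sim\pi$ together with an independent uniform sign $\xi_*$. An $\mathcal F$-neuron is a draw of $\xi$ and responds with $\xi_*\xi_l$. Every $\mathcal G$-neuron responds with $\xi_*\mathbf 1\{l=0\}$.

All tuning curves are centered, and $K$ has eigenvalues $\pi_l$. The operator $H$ is $1$ or $\tau$ times the projection onto the eigenfunction of label $0$. The instance therefore lies in $\mathcal C_d$, and $\mathrm{CKA}=\tau/\|\pi\|_2$.

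The experiment draws $n$ labels. Their *pattern* $\omega$ records which labels are zero and which coincide. Given $\omega$, the law of $(X,Y)$ depends on neither $\pi$ nor $r$. Hence
$$\mathbb E[T]=\sum_\omega t_\omega\Pr(\omega),\qquad t_\omega=\mathbb E[T\mid\omega],\tag{3}$$
which is a polynomial of degree at most $n$ in $\pi$.

The *flat family* has $\pi_1=\dots=\pi_r=(1-\tau)x$, where $x=1/r$. Its alignment is
$$A(x)=(1+x/s)^{-1/2},\qquad s=\tau^2/(1-\tau)^2\in[1/d,\,4/d].$$
Suppose $i$ distinct nonzero labels have appeared. The next label is zero, a specified earlier nonzero label, or new, with respective probabilities
$$\tau,\qquad(1-\tau)x,\qquad(1-\tau)(1-ix).\tag{4}$$
So $\Pr(\omega)=P_x(\omega)$ and $\mathbb E[T]=F(x)$ are polynomials of degree at most $n$ in $x$, and the same polynomials serve for every $r$.

### B.2 Interpolation at reciprocals of integers

We use nearly quadratic nodes, together with one extra node in the manner of Špalek (2008).

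**Lemma B.1.** *Let $m\ge1$ be an integer and $\Gamma\ge2m^3$. There are distinct integers $r_0,\dots,r_m\in[\Gamma/m^2,\,3\Gamma]$, with $r_j\le3\Gamma/(2j^2)$ for $j\ge1$, such that the Lagrange basis $\ell_j$ of the nodes $x_j=1/r_j$ satisfies*
$$\sum_j|\ell_j(x)|\le11\qquad\text{for }0\le x\le1/(3\Gamma).$$

*Proof.* Set $r_j=\lceil\Gamma/j^2\rceil+m-j$ for $j\ge1$, and $r_0=2r_1$. For distinct $i,j\ge1$,
$$\frac\Gamma{j^2}\le r_j\le\frac\Gamma{j^2}\Big(1+\frac{j^2}{2m^2}\Big),\qquad|r_i-r_j|\ge\Gamma\,|i^{-2}-j^{-2}|.$$
This gives the stated ranges. Since $0\le x\le x_i$ for all $i$,
$$|\ell_j(x)|\le|\ell_j(0)|=\prod_{i\ne j}\frac{r_j}{|r_j-r_i|}.$$
For $j\ge1$, the factor with $i=0$ is at most $r_j/r_1\le3/(2j^2)$. The product of the others is at most
$$e^{j^2/(2m)}\prod_{1\le i\le m,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2e^{j^2/(2m)}(m!)^2}{(m-j)!\,(m+j)!}=2e^{j^2/(2m)}\prod_{i=1}^j\Big(1-\frac j{m+i}\Big)\le2.$$
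Thus $\sum_{j\ge1}|\ell_j(0)|\le\sum_j3/j^2<5$. The basis sums to one, so $|\ell_0(0)|\le6$. ∎

### B.3 The lower bound in (1) for $n\le\sqrt d$

Let $T$ have worst-case bias $b$. Then $|F-A|\le b$ at every $1/r$, and also at $0$ by continuity. Apply Lemma B.1 with $m=n$ and $\Gamma=2n^3$, and define
$$\Lambda(G)=G(0)-\sum_j\ell_j(0)G(x_j).$$
Since $\Lambda(F)=0$, we have $\Lambda(A)\le12b$.

For $t>0$, the error in interpolating $x\mapsto t/(x+t)$ is $\frac t{x+t}\prod_j\frac{x_j-x}{x_j+t}$. Evaluating at zero gives
$$\Lambda\Big(\frac t{x+t}\Big)=\prod_{j=0}^n(1+tr_j)^{-1}>0.\tag{5}$$
Next,
$$A(x)=\int_s^\infty\frac t{x+t}\cdot\frac{\sqrt s\,dt}{\pi t\sqrt{t-s}},$$
and the mixing measure gives mass $1/2$ to $[s,2s]$. Consequently,
$$\Lambda(A)\ge\frac12(1+6s\Gamma)^{-1}\prod_{j\ge1}\Big(1+\frac{3s\Gamma}{j^2}\Big)^{-1}\ge\frac12e^{-8\sqrt{s\Gamma}}.$$
Here we used $1+a^2\le e^a$ and $\prod_j(1+a^2/j^2)=\sinh(\pi a)/(\pi a)\le e^{\pi a}$ for $a>0$. Since $s\Gamma\le8n^3/d$, we obtain $b\ge\frac1{24}\exp(-23\,n^{3/2}/d^{1/2})$. ∎

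### B.4 The lower bound in (1) for $n\ge\sqrt d$

Take $\pi_1=y\in[0,1/2]$ and spread the remaining mass $1-\tau-y$ evenly over many labels. As their number grows, CKA converges uniformly to $\tau/\sqrt{\tau^2+y^2}$. We may assume $b<1$. By (3), for every $b'\in(b,1)$ some polynomial $F(y)$ of degree at most $n$ is within $b'$ of this limit.

The polynomial $G(y)=\tau^2-(\tau^2+y^2)F(y)^2$ then satisfies $|G|\le3b'/2$ on $[0,1/2]$, while $G(\mathrm i\tau)=\tau^2$. By (2),
$$\tau^2\le\tfrac32b'e^{(2n+2)\sqrt{8\tau}}\le\tfrac32b'e^{12n\sqrt\tau}.$$
Since $n\ge1/\tau$, we have $\tau^2\ge e^{-4/\sqrt\tau}\ge e^{-4n\sqrt\tau}$. Hence $b\ge\frac23\exp(-16\,n/d^{1/4})$. ∎

### B.5 Proof of Theorem 3.2

Put $\Gamma=\varepsilon^3d/264$. For any integer $m\ge1$ with $2m^3\le\Gamma$, we first construct $\varepsilon$-separated populations in the flat family. Their parameters $x$ will lie in $[0,m^2/\Gamma]$ and have equal moments up to order $m$.

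Let $x_-=1/\lceil d/\varepsilon\rceil$ and $x_+=1/\lfloor\varepsilon^2d/4\rfloor$. Since $\Gamma\ge2$,
$$x_-<x_+\le\frac8{\varepsilon^2d}=\frac\varepsilon{33\Gamma},\qquad A(x_-)\ge1-\varepsilon,\qquad A(x_+)\le\sqrt{s/x_+}\le\varepsilon.$$
For $\deg G\le m$, interpolating $(G(x)-G(x_-))/(x-x_-)$ at the nodes of Lemma B.1 gives
$$G(x_+)-G(x_-)=\sum_jc_j\big(G(x_j)-G(x_-)\big),\qquad c_j=\ell_j(x_+)\frac{x_+-x_-}{x_j-x_-}.\tag{6}$$
Each fraction is at most $x_+r_j$, so $\gamma:=\sum_j|c_j|\le33\Gamma x_+\le\varepsilon$. Write $c_j^\pm$ for positive and negative parts, and set
$$\Pi_1=\frac{\delta_{x_-}+\sum_j(c_j^+\delta_{x_j}+c_j^-\delta_{x_-})}{1+\gamma},\qquad\Pi_0=\frac{\delta_{x_+}+\sum_j(c_j^+\delta_{x_-}+c_j^-\delta_{x_j})}{1+\gamma}.$$
These populations are $\varepsilon$-separated, and (6) says that their moments agree.

**Part (a).** The hypothesis gives $2n^3\le\Gamma$, so we may match $n$ moments. All pattern probabilities then agree, and so do the laws of the data. It follows that $2B\ge1-4\varepsilon$. Taking $\varepsilon=9n/d^{1/3}$ proves the last claim of Theorem 3.1, which is trivial if this $\varepsilon$ is at least one.

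**Part (b).** If $2n^3\le\Gamma$, match $n$ moments as above. Otherwise $m\le\Gamma/(64n^2)\le n/32$, so $2m^3\le\Gamma$ and we may match $m$ moments.

Choose a reciprocal of an integer $a\in[8m^2/\Gamma,\,16m^2/\Gamma]$. Then $n^2a\le m/4$ and $na\le1/2$. For complex $|z|\le a$, one step of (4) contributes the following factor to $\sum_\omega|P_z(\omega)|^2/P_a(\omega)$:
$$\tau+(1-\tau)\Big(\frac{i|z|^2}a+\frac{|1-iz|^2}{1-ia}\Big)=1+\frac{(1-\tau)\,i\,|z-a|^2}{a(1-ia)}\le1+8na,$$
where $i<n$ is the label count. The whole sum is therefore at most $e^{8n^2a}\le e^{2m}$.

Let $v^2=\sup_{\mathcal C_d}\mathbb E[T^2]$. Jensen's inequality gives $\sum_\omega t_\omega^2P_a(\omega)\le v^2$, so Cauchy–Schwarz gives $|F(z)|\le ve^m$ for $|z|\le a$. By Cauchy's estimates, the degree-$m$ Taylor polynomial of $F$ has error at most $ve^m8^{-m}\le ve^{-m}$ on $[0,a/8]$. This interval supports both populations, and the Taylor polynomial has the same mean under each. ∎

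## C A nearly unbiased estimator

A *spectrum* is a sequence $\lambda_i\ge0$ with $\sum_i\lambda_i\le1$. Write $p_j=\sum_i\lambda_i^j$ and $\|\lambda\|=\sqrt{p_2}$. A *spectral polynomial* is a polynomial in $p_1,p_2,\dots$, where $p_j$ is assigned degree $j$. We will approximate $1/\|\lambda\|$ by a spectral polynomial.

We use the majority polynomial $\mathrm{Maj}_a(t)=\Pr\{\mathrm{Bin}(2a-1,t)\ge a\}$, of degree $2a-1$. It maps $[0,1]$ into itself, and a union bound gives
$$\mathrm{Maj}_a(t)\le(4t)^a,\qquad1-\mathrm{Maj}_a(t)\le(4(1-t))^a.\tag{7}$$

### C.1 A polynomial threshold for the Hilbert–Schmidt norm

**Lemma C.1.** *There is $c_1>0$ such that, for $0<\sigma\le1$ and every integer $1\le J\le c_1\sigma^{-1/2}$, some spectral polynomial $\chi$ of degree at most $C(J/\sigma)^{2/3}$ satisfies, on all spectra,*
$$0\le\chi\le1,\qquad\chi\le(64\sigma/\|\lambda\|)^J,\qquad\chi\ge1-2^{-J}\ \text{ if }\|\lambda\|\le\sigma.$$

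*Proof.* By continuity it suffices to treat nonzero, finitely supported spectra. Set
$$k=\big\lfloor(5/(32\sigma^2J))^{1/3}\big\rfloor,\qquad R=2kJ,\qquad z_0=10R/k^2=20J/k.$$
A small $c_1$ makes $z_0$ smaller than any prescribed absolute constant, and in particular $z_0\le1/4$. Also,
$$R\le2(J/\sigma)^{2/3},\qquad z_0/256\le(R\sigma)^2\le z_0/32.\tag{8}$$

**Step 1: a measure whose lowest atom tracks the norm.** For $\mu\ge0$, define $\theta\ge0$ by $\mu=\theta+\theta^2$, and put
$$\nu_\mu=\frac{e^{-\mu}}{1+2\theta}\Big[(1+\theta)^3\,\delta_{\theta^2}+\theta^3\,\delta_{(1+\theta)^2}\Big].$$
This is a spectral measure for a site that fills at rate $\mu$, empties at rate one, and is killed by a second arrival. Its mass is $e^{-\mu}(1+\mu)\le1$. Since $\theta^2+2\theta\le2\mu$ and $\theta^3/(1+2\theta)\le\mu/2$,
$$\int e^z\,d\nu_\mu\le e^{\mu}\big(1+\mu+(e-1)\mu/2\big)\le e^{3\mu}.$$

Let $\mu_i=R\lambda_i$, and let $\nu$ be the convolution of the $\nu_{\mu_i}$. Then $\nu$ has mass at most one and $\int e^z\,d\nu\le e^{3R}$. Its lowest atom has position and weight
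$$E=\sum_i\theta_i^2\le R,\qquad W=\prod_i\frac{e^{-\mu_i}(1+\theta_i)^3}{1+2\theta_i}\le1.$$
Every other atom is at least $E+1$.

Write $y=R\|\lambda\|$ and $\beta=\min(1,4z_0/E)$. Minkowski's inequality applied to $\mu_i=\theta_i+\theta_i^2$ gives
$$\sqrt E\le y\le\sqrt E+E,\qquad\text{and hence}\qquad y\beta\le2\sqrt{z_0}+4z_0\le4\sqrt{z_0}.\tag{9}$$

**Step 2: isolating that atom.** Substitute $z=10R\sin^2\alpha$ into the Fejér kernel $h(z)=(\sin k\alpha/(k\sin\alpha))^2$. This is a polynomial of degree $k-1$ in $z$. On $[0,10R]$ it satisfies $0\le h\le\min(1,z_0/z)$. It is also a convex combination of the functions $\cos2j\alpha$ with $|j|<k$, so $1-h\le2z/z_0$.

Let $q=\mathrm{Maj}_{2J}\circ h$, which has degree at most $2R$. By (7), on $[0,10R]$,
$$0\le q(z)\le\min(1,4z_0/z)^{2J},\qquad1-q(z)\le(8z/z_0)^{2J}.\tag{10}$$
For $z\ge10R$, (2) gives $|q(z)|\le(4z/(10R))^{2R}\le16^Re^{z-10R}$. Thus $\int_{z>10R}|q|\,d\nu\le e^{-R}$.

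Put $\eta=(4z_0/(1+E))^{2J}$. Since $4z_0/(1+E)\ge20/k^2\ge e^{-k}$, we have $\eta\ge e^{-R}$. Therefore
$$\Big|\int q\,d\nu-Wq(E)\Big|\le2\eta.\tag{11}$$

**Step 3: replacing the integral by a polynomial.** We claim that
$$\varphi(\zeta,\mu):=\int e^{\zeta z}\,d\nu_\mu=e^{-\mu}\begin{pmatrix}1&1\end{pmatrix}e^{\zeta U}\begin{pmatrix}1\\ \mu\end{pmatrix},\qquad U=\begin{pmatrix}\mu&-1\\-\mu&1+\mu\end{pmatrix}.$$
Indeed, $U$ has eigenvalues $\theta^2$ and $(1+\theta)^2$. At $\zeta=0$, both sides have value $e^{-\mu}(1+\mu)$ and derivative $e^{-\mu}\mu^2$.

The right side is entire in $(\zeta,\mu)$ and equals one at $\mu=0$. For $|\zeta|\le1$, the $\ell^1$ operator norm bounds it by $e^{2+4|\mu|}$. Applying the Schwarz lemma to $\varphi-1$ on $|\mu|\le1$ improves this to $|\varphi|\le e^{C|\mu|}$ for all complex $\mu$.

Write $q(z)=\sum_jq_jz^j$ and define
$$G(w)=\sum_{j\le2R}q_j\,\partial_\zeta^j\Big|_{\zeta=0}\prod_i\varphi(\zeta,w\mu_i),\qquad\text{so that}\quad G(1)=\int q\,d\nu.$$
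Expanding $\log\varphi$ as a formal series in $\mu$ shows that the coefficient of $w^l$ in $G$ is a fixed spectral polynomial of degree at most $l$.

By (2) on the circle $|z|=10R$ and Cauchy's estimates, $|q_j|\le6^{2R}(10R)^{-j}$. So for $|w|\le2$,
$$|G(w)|\le e^{CR}\sum_{j\le2R}|q_j|\,j!\le2\cdot6^{2R}e^{CR}.$$
Truncate the Taylor series of $G$ at a sufficiently large constant multiple of $R$, and evaluate at $w=1$. This gives a spectral polynomial $I$ of degree $O(R)$ with $|I-G(1)|\le e^{-R}$. By (11),
$$|I-Wq(E)|\le3\eta.\tag{12}$$

**Step 4: removing the weight.** Let $\psi(\mu)=-\mu+3\log(1+\theta)-\log(1+2\theta)$, where $\theta=(\sqrt{1+4\mu}-1)/2$. This function is analytic for $|\mu|<1/4$, and $\psi(0)=\psi'(0)=0$. Hence $|\psi(\mu)|\le C|\mu|^2$ for $|\mu|\le1/8$.

It follows that $\exp(-\sum_i\psi(w\mu_i))$ is analytic and bounded by an absolute constant for $|w|\le1/(8y)$. Its $j$th Taylor coefficient $V_j$ is a spectral polynomial of degree at most $j$, with $|V_j|\le C(8y)^j$. For $V=\sum_{j<J}V_j$ and an absolute constant $C_1\ge1$, we obtain
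$$|V|\le C_1\max(1,16y)^J,\qquad|VW-1|\le C_1(16y)^J.\tag{13}$$
When $16y\le1$, the second bound is a geometric tail estimate for $\sum_jV_j=1/W$. Otherwise it follows from the first bound and $W\le1$, after enlarging $C_1$.

**Step 5: assembling the threshold.** By (9), $\max(1,16y)\le32(1+E)$. Also $4z_0/(1+E)\le\beta$ and $q(E)\le\beta^{2J}$. So (9), (12) and (13) give
$$
\begin{aligned}
|VI-q(E)|&\le3\eta|V|+q(E)|VW-1|\\
&\le3C_1(128z_0\beta)^J+C_1(16y\beta^2)^J\\
&\le4C_1(64\sqrt{z_0}\,\beta)^J\ \le\ (\beta/16)^J,
\end{aligned}
$$
provided $z_0$ is small enough.

Set $\delta=16^{-J}$ and $\chi=(VI)^2/(1+\delta)^2$, which has degree $O(R)$. Since $|VI|\le(1+\delta)\beta^J$, we have $0\le\chi\le\beta^J\le1$. By (8) and (9), $\beta\le64\sigma/\|\lambda\|$.

Finally, if $\|\lambda\|\le\sigma$, then $E\le y^2\le z_0/32$. So (10) gives $q(E)\ge1-\delta$, and
$$\chi\ge\Big(\frac{1-2\delta}{1+\delta}\Big)^2\ge1-6\delta\ge1-2^{-J}.\qquad∎$$

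**Lemma C.2.** *There is an absolute $C_0$ such that, for $0<\sigma\le1$ and every integer $L\ge1$, some spectral polynomial $\chi$ of degree at most $C[(L/\sigma)^{2/3}+L/\sqrt\sigma]$ satisfies*
$$0\le\chi\le1,\qquad\chi\le(C_0\sigma/\|\lambda\|)^L,\qquad\chi\ge1-2^{-L}\ \text{ if }\|\lambda\|\le\sigma.$$

*Proof.* Let $J=\lfloor c_1\sigma^{-1/2}\rfloor$ and $C_0=\max(128,16/c_1^2)$. If $J<4$, then $C_0\sigma\ge1$ and $\chi=1$ works. If $L\le J$, use Lemma C.1 with parameter $L$.

Otherwise, apply $\mathrm{Maj}_a$ with $a=\lceil2L/J\rceil$ to the polynomial of Lemma C.1 with parameter $J$. By (7), the result is at most $\min(1,128\sigma/\|\lambda\|)^{Ja}$. When $\|\lambda\|\le\sigma$, it is at least $1-2^{-Ja/2}$. Its degree is $O(LJ^{-1/3}\sigma^{-2/3})=O(L/\sqrt\sigma)$. ∎

### C.2 Approximating the reciprocal norm

**Lemma C.3.** *For every integer $L\ge1$, some spectral polynomial $Q$ of degree at most $C[(L/\tau)^{2/3}+L/\sqrt\tau]$ satisfies $\big|1-\|\lambda\|Q(\lambda)\big|\le Ce^{-cL}$ on all spectra with $\|\lambda\|\ge\tau$.*

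*Proof.* Let $\sigma_j=2^j\tau$, and let $j_*$ be the first index with $\sigma_j\ge1$. For $0\le j<j_*$, take $\chi_j$ from Lemma C.2 with parameters $\sigma_j$ and $2L+1$. Put $\chi_{j_*}=1$, which obeys the same inequalities, and $\chi_{-1}=0$. The differences $\Delta_j=\chi_j-\chi_{j-1}$ sum to one and satisfy $|\Delta_j|\le1$.

Let $a_i=\binom{2i}i4^{-i}$ be the Taylor coefficients of $(1-t)^{-1/2}$, which are decreasing. Put $v_j=\|\lambda\|/(2C_0\sigma_j)$, so that $v_j^2$ is a multiple of $p_2$. Define
$$Q=\sum_{j=0}^{j_*}\frac{\Delta_j}{2C_0\sigma_j}\sum_{i<L}a_i(1-v_j^2)^i.$$
This spectral polynomial has the stated degree, and
$$1-\|\lambda\|Q=\sum_j\Delta_je_j,\qquad e_j=1-v_j\sum_{i<L}a_i(1-v_j^2)^i.$$
We split the sum into three ranges.

- **$v_j\le1/(4C_0)$.** Here $j\ge1$ and $\|\lambda\|\le\sigma_{j-1}$. These indices form a final segment, on which each $|\Delta_j|$ and the telescoping sum $|\sum\Delta_j|$ are at most $4^{-L}$. Since $|e_j-1|\le Lv_j$, the contribution is at most $(L+1)4^{-L}$.
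- **$1/(4C_0)<v_j\le1$.** There are $O(1)$ such indices. Since $a_{i+L}\le a_i$, each has $0\le e_j\le(1-v_j^2)^L\le e^{-cL}$.
- **$v_j>1$.** Here $|\Delta_j|\le(2v_j)^{-2L-1}$ and $|e_j|\le2Lv_j^{2L}$. The contribution is at most $L4^{-L}\sum v_j^{-1}\le2L4^{-L}$.

The total is at most $Ce^{-cL}$. ∎

### C.3 The upper bound in (1)

Pair the stimuli and set $\widetilde X_{ia}=(X_{2i-1,a}-X_{2i,a})/\sqrt2$, and likewise $\widetilde Y$. Given the neurons, the rows are independent. The product of two entries in a row has mean equal to the $L^2(P)$ inner product of the two centered tuning curves. With indices read cyclically, this gives the cycle identities (cf. Chun et al., 2025c)
$$\mathbb E\prod_{a=1}^j\widetilde X_{a,a}\widetilde X_{a,a+1}=\operatorname{Tr}[K^j],\qquad\mathbb E\big[\widetilde X_{11}\widetilde Y_{11}\widetilde X_{21}\widetilde Y_{21}\big]=\operatorname{Tr}[KH].\tag{14}$$
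Copies of these statistics on disjoint neurons and stimuli are independent. So if $Q$ has degree $D$ and $n\ge4D+4$, we can estimate
$$\operatorname{Tr}[KH]\,Q(K)\,Q(H)=\mathrm{CKA}\cdot\|K\|_{\rm HS}Q(K)\cdot\|H\|_{\rm HS}Q(H)\tag{15}$$
without bias, one monomial at a time. Here $Q$ is evaluated on the eigenvalues, which form a spectrum because the responses are bounded by one.

Take $Q$ from Lemma C.3 with $L=\lfloor c_2\rho\rfloor$, for a small absolute $c_2$. If $L\ge1$, then $n\ge1/c_2$ and $D\le C(c_2^{2/3}+c_2)n$, so $4D+4\le n$. The right side of (15) is within $Ce^{-c\rho}$ of CKA. If $L=0$, the constant estimator suffices after enlarging $C$. This completes the proof of Theorem 3.1. ∎

## D Noise and the participation ratio

*Proof of Proposition 3.1.* The lower bounds persist because zero noise is allowed.

For the upper bound, we first remove $p_1$ from $Q$. Append $r$ entries equal to $(1-p_1)/r$ to a spectrum and let $r\to\infty$. This sets $p_1=1$, never decreases the norm, and leaves every other $p_j$ unchanged in the limit. So Lemma C.3 remains true after substituting $p_1=1$ in $Q$.

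Each row used by a monomial of the estimator now appears in exactly two factors, on distinct neurons. Under independent noise, all factors are conditionally independent, so the mean is unchanged. Under correlated noise, we read the two factors of each row from different trials, as in Chun et al. (2025c) and Xiong et al. (2026). The factors are again conditionally independent. ∎

*Proof of Proposition 4.1.* For the upper bound, estimate $p_1^2Q^2$ using (14), or use the zero estimator when $L=0$.

For the lower bound, the instances of Appendix B.1 have $\operatorname{Tr}K=1$, so $\tau^2$ times the participation ratio equals $\mathrm{CKA}^2$. Relative bias $b$ therefore yields an estimator of $\mathrm{CKA}^2$ with additive bias at most $b$. The argument of Appendix B.3 applies, since (5) gives $\Lambda(A^2)=\prod_j(1+sr_j)^{-1}\ge e^{-8\sqrt{s\Gamma}}$. The argument of Appendix B.4 applies with $F$ in place of $F^2$. ∎
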